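# Which Known Rewards Are Hard in Finite-Horizon Continuous Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon reinforcement learning on $[0,1]^d$ with a known reward and unknown transitions that are $\alpha$-Hölder in total variation. Existing minimax rates are worst case over the reward. We ask how hard each given reward is. First, we show that the answer is set by the largest sets on which the transitions can cancel the reward difference of two actions. If these sets have dimension $D$, the minimax regret in $K$ episodes has exponent $(D+\alpha)/(D+2\alpha)$, except possibly at parameter values where $D$ jumps. Next, we give a tractable algorithm that attains this exponent without knowing $D$. Finally, we compute examples, which show that rough rewards can be easier than smooth ones. With $L$-Lipschitz transitions on $[0,1]$, a Lipschitz reward typically costs $K^{2/3}$, while a Brownian reward costs $K^{3/5}$. For the Takagi function the exponent depends on the horizon $H$ and is $2/3-\Theta((LH)^{-2})$.

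## I. Introduction

Regret bounds for continuous state spaces with Hölder rewards and transitions were given by Ortner and Ryabko [2] and Lakshmanan et al. [3]. Gampa, Kondamudi and Lakshmanan [1] treat the finite-horizon case by running UCBVI [4] on a grid, with the reward function as an input. They give a lower bound with exponent $2/3$ for algorithms that discretize the state space, using a reward whose best action changes inside every cell. They ask for a lower bound that covers all algorithms.

In the worst case over rewards, such a bound follows from those for contextual bandits [8], [10], and Q-learning on a grid has a matching exponent [5]. But a learner that knows the reward faces only one reward. This suggests a finer question: *for a given reward, what is the minimax regret over the unknown transitions?*

We answer this question for every measurable reward. Learning is costly only at states where two actions are nearly tied. The transitions can create a tie only by cancelling the difference between two rewards, and they can only cancel a function that is Hölder with a small enough constant. So the regret depends on how large a set the reward difference is Hölder on. Oscillation, which makes the instance of [1] hard for a fixed grid, can make a problem easier.

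The closest bounds for reinforcement learning are those of Cao and Krishnamurthy [6] and Sinclair et al. [7]. They assume Lipschitz action values and have exponent $(z+1)/(z+2)$, where $z$ is the zooming dimension of the near-optimal state-action pairs. Every state has an optimal action, so $z\ge d$. Our bound counts only states with *two* near-optimal actions, and needs no regularity of the reward. For contextual bandits, faster rates are known under a margin condition on the unknown instance [8], [9]. We impose no such condition, and the gain comes from the known reward alone.

Our algorithm uses the multi-step bootstrap of Xu, Ma and Du [11], which was designed for finite MDPs. We combine it with elimination over a sequence of accuracy levels [13], [9] and the $(1+1/H)$ accounting of Jin et al. [12]. Sets on which a function is Hölder were studied by Kahane and Katznelson [14], Máthé [15] and Angel et al. [16], and our examples draw on their ideas. To our knowledge these sets have not been related to regret before.

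## II. Terminology and Problem Definition

The state space is $S=[0,1]^d$ with the maximum norm $|\cdot|$. There are $A\ge2$ actions and $H\ge2$ steps per episode. The reward $r:S\times[A]\to[0,1]$ is Borel and known. The kernels $p=(p_1,\dots,p_{H-1})$ are unknown. We fix $L>0$ and $\alpha\in(0,1]$.

**Assumption 1.** For all $h,a,s,s'$,
$$\|p_h(\cdot|s,a)-p_h(\cdot|s',a)\|_1\le L|s-s'|^\alpha .$$

Let $V_h^*$ and $Q_h^*$ be the optimal value functions, with $V^*_{H+1}=0$. The *gap* of an action is $\Delta_h(s,a)=V_h^*(s)-Q_h^*(s,a)$. The initial states $s_{k,1}$ are arbitrary. The expected regret is
$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\Big(V_1^*(s_{k,1})-\sum_{h=1}^H r(s_{k,h},a_{k,h})\Big)=\mathbb E\sum_{k,h}\Delta_h(s_{k,h},a_{k,h}).$$

Let $R_K(r)$ be its infimum over all algorithms, of its supremum over initial states and kernels satisfying Assumption 1. Let $R^\circ_K(r)\le R_K(r)$ be the same quantity when one kernel is used at every step, as in [1].

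Write $r^*(s)=\max_a r(s,a)$, $\operatorname{osc}V=\sup V-\inf V$ and $\omega=\operatorname{osc}r^*$. If $\omega=0$ the greedy policy is optimal, so we assume $\omega>0$. Define
$$\Omega=\sup_p\ \max_{2\le h\le H}\operatorname{osc}V_h^* ,$$
the supremum being over kernels satisfying Assumption 1. Since $V_H^*=r^*$ and $\inf r^*\le V_h^*/(H-h+1)\le\sup r^*$, we have $\omega\le\Omega\le(H-1)\omega$.

The next assumption is used only where stated. Put $\rho_0=(2/L)^{1/\alpha}$.

**Assumption 2.** The function $r^*$ attains its maximum and minimum at states $s^+$ and $s^-$ with $|s^+-s^-|\ge\rho_0$.

Under Assumption 2, $\Omega=(H-1)\omega$. To see this, move from $s$ to $s^+$ with probability $\min\{1,\frac L2|s-s^-|^\alpha\}$ and to $s^-$ otherwise. This kernel satisfies Assumption 1 and makes both states absorbing.

Write $Q_h^*=r+f_h$, where $f_h(s,a)=\int V_{h+1}^*\,dp_h(\cdot|s,a)$ and $f_H=0$. Assumption 1 gives
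$$|f_h(s,a)-f_h(s',a)|\le\tfrac12L\Omega|s-s'|^\alpha,\qquad |f_h(s,a)-f_h(s,b)|\le\Omega. \tag{1}$$

**Definition.** Let $x>0$. A set $E\subseteq S$ is *$x$-tieable* if there are actions $a\ne b$ such that, with $g=r(\cdot,a)-r(\cdot,b)$, for all $s,s'\in E$,
$$|g(s)-g(s')|\le Lx|s-s'|^\alpha, \tag{2}$$
$$\min\{r(s,a),r(s,b)\}\ge r^*(s)-x. \tag{3}$$

Condition (3) is automatic when $x\ge1$. Let $N_x(\rho)$ be the largest size of an $x$-tieable set that is $\rho$-separated, meaning that its points are at mutual distance at least $\rho$. Put
$$\Psi_x(K)=\sup_{0<\rho\le1}\min\{K\rho^\alpha,\ N_x(\rho)\rho^{-\alpha}\},\qquad D(x)=\limsup_{\rho\to0}\frac{\log\max\{N_x(\rho),1\}}{\log(1/\rho)} .$$
The function $D$ is nondecreasing, with values in $[0,d]$.

Below, $c$ and $C$ are positive constants that do not depend on $K$ or $\rho$, and $\tilde\Theta$ hides powers of $\log K$.

## III. Algorithm

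The algorithm uses grids only for $f_h$, and evaluates $r$ at the exact state. Let $\theta=1+1/H$, $\iota=\ln(2K^2H^3)$ and $\delta_j=H\theta^{-j}$ for $j\ge0$. For each *level* $j\ge1$ put
$$\eta_j=\frac{\delta_j}{4(H+1)},\qquad n_j=\Big\lceil (LH/\eta_j)^{1/\alpha}\Big\rceil,\qquad m_j=\Big\lceil 2H^2\iota/\eta_j^2\Big\rceil .$$
Level $j$ partitions $S$ into cubes of side $1/n_j$, and $I_j(s)$ is the cube containing $s$. By (1), $f_h(\cdot,a)$ varies by at most $\eta_j$ on each of these cells.

An *entry* is a tuple $(h,j,I,a)$ with $I$ a level-$j$ cell. Every entry is initially *open* and has an empty batch of samples. A *closed* entry stores an interval $[f^-,f^+]$ of length at most $\delta_j$.

**Algorithm 1 (choosing an action in state $s$ at step $h$).** Set $\mathcal B=[A]$, $v^-=r^*(s)$ and $v^+=r^*(s)+H$. For $j=1,2,\dots$ do the following.

1. If $\mathcal B$ has one element, play it and stop. The step is *decided*.
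2. If the entry $(h,j,I_j(s),a)$ is open for some $a\in\mathcal B$, play the smallest such $a$ and stop. The step is a *query* of that entry. Record $v_h^\pm=v^\pm$ and the *weight* $w=\delta_{j-1}$.
3. Otherwise, for each $a\in\mathcal B$ set $q^\pm(a)=r(s,a)+f^\pm$, using the interval of that entry. Set $v^\pm=\max_{a\in\mathcal B}q^\pm(a)$, and remove from $\mathcal B$ every $a$ with $q^+(a)<v^-$.

**Algorithm 2 (update after an episode).** For each query, say at step $h$, let $\tau$ be the step of the next query in the episode. If there is none, let $\tau=H+1$ and $v^\pm_{H+1}=0$. Add the pair
$$Y^\pm=\sum_{h<t<\tau}r(s_t,a_t)+v_\tau^\pm$$
to the batch of the queried entry. When a level-$j$ batch has $m_j$ pairs, with means $\bar Y^\pm$, form the interval $[\bar Y^--2\eta_j,\ \bar Y^++2\eta_j]$. If its length is at most $\delta_j$, store it and close the entry. Otherwise *discard* the batch and start a new one.

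Every query satisfies $0\le v_h^+-v_h^-\le w$. A level-$j$ entry can close only if $\theta^{2j}\le m_j\le K$, so an action is chosen with $O(AH\log 2K)$ table look-ups. Entries are created on first use. The algorithm needs neither $\Omega$ nor $N_x$.

## IV. Results

**Theorem 1.** *Let $0<x<\Omega<y$. For every $K\ge1$,*
$$c\,\Psi_x(K)\ \le\ R_K(r)\ \le\ C\log^2(2K)\,\big(1+\Psi_y(K)\big).$$
*The constants depend only on $d,\alpha,L,A,H,x,y$ and $\Omega$. The algorithm of Section III attains the upper bound.*

The two inequalities are proved in Sections V and VI. Write
$$\gamma(D)=\frac{D+\alpha}{D+2\alpha}.$$

**Corollary 1.** *Suppose that some $x<\Omega$ admits a nonempty $x$-tieable set. Then*
$$\gamma(D(\Omega-))\le\limsup_{K\to\infty}\frac{\log R_K(r)}{\log K}\le\gamma(D(\Omega+)).$$
*If $N_x(\rho)$ and $N_y(\rho)$ both equal $\rho^{-D+o(1)}$ for some $x<\Omega<y$, then $R_K(r)=K^{\gamma(D)+o(1)}$.*

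*Proof.* The terms $K\rho^\alpha$ and $\rho^{-D-\alpha}$ both equal $K^{\gamma(D)}$ at $\rho=K^{-1/(D+2\alpha)}$. So a bound $N_y(\rho)\le C\rho^{-D}$ for all $\rho$ gives $\Psi_y(K)\le CK^{\gamma(D)}$. A bound $N_x(\rho)\ge c\rho^{-D}$ at one scale gives $\Psi_x(K)\ge cK^{\gamma(D)}$ for the corresponding $K$. Apply Theorem 1. ∎

### A. Validity of the intervals

Call the tables *valid* if the interval of every closed entry $(h,j,I,a)$ contains $f_h(s,a)$ for all $s\in I$.

**Lemma 1.** *With probability at least $1-1/(KH^2)$ the tables are valid at the start of every episode. In an episode that starts with valid tables:*

*(i) the action at every decided step is optimal;*

*(ii) at a level-$j$ query, $v_h^-\le V_h^*(s)\le v_h^+$, and both the action played and some other action have gap at most $2\delta_{j-1}$.*

*Proof.* Suppose the tables are valid. At the start of Algorithm 1 we have $v^-\le V_h^*(s)\le v^+$, and all gaps are at most $H=\delta_0$. In step 3, $q^-(a)\le Q_h^*(s,a)\le q^+(a)$. By induction on $j$, no optimal action is removed and $v^-\le V_h^*(s)\le v^+$. An action kept at level $j$ satisfies
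$$Q_h^*(s,a)\ge q^+(a)-\delta_j\ge v^--\delta_j\ge V_h^*(s)-2\delta_j .$$
This proves (i) and (ii).

For a query at step $h$, put $Z=\sum_{h<t<\tau}r(s_t,a_t)+V_\tau^*(s_\tau)\in[0,H]$. Let $\xi=Z-f_h(s_h,a_h)$ if the episode started with valid tables, and $\xi=0$ otherwise. In the first case $Y^-\le Z\le Y^+$, and all actions strictly between steps $h$ and $\tau$ are optimal. Since $\tau$ is a stopping time, optional stopping shows that $\xi$ has mean zero given the history through $a_h$. Also $|\xi|\le H$.

At most $KH$ batches are begun. Number them in order of their first queries. The queries of one batch lie in different episodes, so their values of $\xi$ form a martingale difference sequence. By Azuma's inequality, a given batch is completed with $|\bar\xi|>\eta_j$ with probability at most $2e^{-\iota}$. So with probability at least $1-1/(KH^2)$ this happens to no batch.

On that event we use induction over episodes. If the tables have been valid so far, then for a newly completed batch the average of $f_h(\cdot,a)$ over its states lies in $[\bar Y^--\eta_j,\bar Y^++\eta_j]$. As $f_h(\cdot,a)$ varies by at most $\eta_j$ on the cell, the new interval is valid. ∎

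### B. Bounding the total weight

Call a query *retained* if its batch is not discarded during the $K$ episodes. Each entry has at most $m_j$ retained queries.

**Lemma 2.** *On every run, $\displaystyle\sum_{\text{queries}}w\le e^3(H+1)\sum_{\text{retained queries}}w$.*

*Proof.* For a query at step $h$, let $w'$ be the weight of the next query in its episode, or $0$ if there is none. Then $Y^+-Y^-\le w'$. In a discarded level-$j$ batch the mean of $w'$ therefore exceeds $\delta_j-4\eta_j=\delta_{j-1}/\theta^2$. Hence $\sum w\le\theta^2\sum w'$ over that batch. Since $\tau\ge h+1$,
$$\sum_{\text{batch}}\theta^{3h}w\le\theta^{-1}\sum_{\text{batch}}\theta^{3\tau}w' .$$

Let $\Phi$ be the sum of $\theta^{3h}w$ over all queries. Each query is the successor of at most one other. Summing over the discarded batches and using $\theta^{3H}\le e^3$, we get
$$\Phi\le\theta^{-1}\Phi+e^3\sum_{\text{retained}}w .$$
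The lemma follows because $1-\theta^{-1}=1/(H+1)$. ∎

## V. Upper Bound on Regret

We first bound the regret on each MDP. Let $M_j$ be the maximum over $h$ of the number of level-$j$ cells containing a state at which two actions have gap $\Delta_h\le2\delta_{j-1}$.

**Theorem 2.** *Under Assumption 1, the algorithm of Section III satisfies*
$$\mathrm{Regret}(K)\le C_0AH^7\iota^2\Big(1+\sup_{j\ge1}\min\{K\delta_j,\ M_j/\delta_j\}\Big),$$
*where $C_0$ is an absolute constant.*

*Proof.* The failure event of Lemma 1 contributes at most $1$. Outside it, decided steps have no gap and a query has gap at most $2w$. By Lemma 2 it is enough to bound the retained weight.

Queries with $w\le1/K$ have total weight at most $H$. At most $2H\iota$ levels have $\delta_{j-1}>1/K$. By Lemma 1(ii), level-$j$ queries occur in at most $M_j$ cells at each step. So level $j$ has at most $\min\{KH,\ HAM_jm_j\}$ retained queries. Each has weight $\delta_{j-1}\le2\delta_j$, and $m_j\le64H^2(H+1)^2\iota/\delta_j^2$. Summing over levels gives the bound. ∎

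*Proof of the upper bound in Theorem 1.* Define $\rho_j$ by $\rho_j^\alpha=4\delta_{j-1}/(L(y-\Omega))$. All but a bounded number of levels satisfy $2\delta_{j-1}\le y-\Omega$ and $\rho_j\le1$. The exceptional levels have $M_j/\delta_j\le n_j^d/\delta_j\le C$.

Fix any other level $j$, a step $h$ and actions $a\ne b$. Let $U$ be the set of states at which both actions have gap at most $2\delta_{j-1}$. On $U$ we have $|g+f_h(\cdot,a)-f_h(\cdot,b)|\le2\delta_{j-1}$. By (1), points $s,s'\in U$ at distance at least $\rho_j$ satisfy
$$|g(s)-g(s')|\le L\Omega|s-s'|^\alpha+4\delta_{j-1}\le Ly|s-s'|^\alpha .$$
Also by (1), both rewards are at least $r^*-\Omega-2\delta_{j-1}\ge r^*-y$ on $U$.

So a maximal $\rho_j$-separated subset of $U$ is $y$-tieable and has at most $N_y(\rho_j)$ points. The balls of radius $\rho_j$ around these points cover $U$. Each ball meets at most $(2\rho_jn_j+2)^d\le C$ cells. Summing over pairs of actions gives $M_j\le CN_y(\rho_j)$. Since $\delta_j$ is a constant multiple of $\rho_j^\alpha$, Theorem 2 gives the claim. ∎

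**Remark 1.** Since $N_y(\rho)\le(1+1/\rho)^d$, no known reward costs more than $\tilde O(K^{\gamma(d)})$, even a discontinuous one.

## VI. Lower Bounds

The first part of the next theorem completes the proof of Theorem 1. It holds for all algorithms, and the reward is not changed in the construction.

**Theorem 3.** *Let $0<x<\Omega$. Then $R_K(r)\ge c\,\Psi_x(K)$. Under Assumption 2 the same bound holds for $R_K^\circ(r)$, if $N_x$ counts only sets at distance at least $\rho_0$ from $s^+$ and $s^-$.*

*Proof.* Choose admissible kernels, a step $h\le H-1$ and states $z^\pm$ such that
$$G=V_{h+1}^*(z^+)-V_{h+1}^*(z^-)\ge(x+\Omega)/2 .$$
We keep these kernels after step $h$ and replace the others. Put $\zeta=(G-x)/4$.

Fix $\rho\le1$ with $N_x(\rho)\ge1$. Take a largest $\rho$-separated $x$-tieable set, with its actions $a,b$. By (3), $|g|\le x$ on this set. By the pigeonhole principle there are $g_0\in[0,x]$ and a subset $E$ of size $M\ge N_x(\rho)/(1+x/\zeta)$ on which
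$$g_0-\zeta\le|g|\le g_0 .$$

*The kernels.* Let $\varepsilon=\zeta\rho^\alpha\min\{L,1/2\}$. For $\sigma\in\{-1,1\}^E$ and $s\in E$, define
$$Gu(s,a)=G-\zeta-\frac{g_0+g(s)}2,\qquad Gu(s,b)=G-\zeta-\frac{g_0-g(s)}2+\sigma_s\varepsilon .$$
Put $u(s,a')=0$ for every other action $a'$. The two displayed values lie in $[\zeta/2,\ G-\zeta/2]$.

By (2) and the separation of $E$, each function $Gu(\cdot,a')$, $a'\in[A]$, is $\alpha$-Hölder on $E$ with constant $Lx/2+2L\zeta=LG/2$. Extend each $u(\cdot,a')$ to $S$ with Hölder constant $L/2$ by McShane's theorem, and clip it to $[0,1]$.

At step $h$, move to $z^+$ with probability $u$ and to $z^-$ otherwise. At earlier steps, move to a uniform point of $E$. These kernels satisfy Assumption 1. Draw the initial states independently and uniformly from $E$. Then $s_{k,h}$ is uniform on $E$ and independent of everything before it.

*The gaps.* For $s\in E$, subtract $V_{h+1}^*(z^-)$ from each $Q_h^*(s,\cdot)$. Action $a$ then has value
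$$t(s)=\frac{r(s,a)+r(s,b)}2+G-\zeta-\frac{g_0}2 .$$
Action $b$ has value $t(s)+\sigma_s\varepsilon$, and every other action has value at most $r^*(s)$. By (3) and the choice of $E$,
$$t(s)=\min\{r(s,a),r(s,b)\}+\frac{|g(s)|-g_0}2+G-\zeta\ \ge\ r^*(s)+\frac52\zeta .$$
Thus if $\sigma_s=1$, every action except $b$ has gap at least $\varepsilon$. If $\sigma_s=-1$, action $b$ has gap $\varepsilon$.

*The information.* We use Assouad's argument. Flipping $\sigma_s$ affects the observations only through the step-$h$ transition from $(s,b)$. There $u(1-u)\ge\zeta/(4G)$, so one such transition has Kullback–Leibler divergence at most
$$\frac{(2\varepsilon/G)^2}{\zeta/(4G)}\le\frac{4\zeta}{G}\rho^{2\alpha}\le\rho^{2\alpha}.$$

The history before $s_{k,h}$ contains at most $(k-1)/M$ such transitions in expectation. For $k\le K_0=\min\{K,\lceil M\rho^{-2\alpha}/2\rceil\}$, the two laws of this history therefore have divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$.

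Given $s_{k,h}=s$, the probabilities under the two signs of playing an action with gap at least $\varepsilon$ thus sum to at least $1/2$. Averaged over $\sigma$, the regret is at least
$$\varepsilon K_0/4\ge c\min\{K\rho^\alpha,\ N_x(\rho)\rho^{-\alpha}\}.$$
Take the supremum over $\rho$.

*A single kernel.* Under Assumption 2 take $h=1$, $z^\pm=s^\pm$ and $G=(H-1)\omega=\Omega$. Before extending $u$, also prescribe $u(s^+,\cdot)=1$ and $u(s^-,\cdot)=0$. This respects the Hölder constant $L/2$, because $\frac L2\rho_0^\alpha=1$.

Use the resulting kernel at every step. The states $s^\pm$ are absorbing, so $V_2^*(s^+)-V_2^*(s^-)=G$, and $E$ is visited only at step 1. The argument above applies unchanged. ∎

## VII. Examples

### A. Hölder rewards and a universal lower bound

**Corollary 2.** *(a) If every $r(\cdot,a)$ is $\alpha$-Hölder with constant $L_r$ and $\Omega>\max\{1,2L_r/L\}$, then $R_K(r)=\tilde\Theta(K^{(d+\alpha)/(d+2\alpha)})$.*

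*(b) For every reward with $\Omega>1$, $R_K(r)\ge cK^{d/(d+\alpha)}$.*

*Under Assumption 2 with $\rho_0\le1/5$, both statements hold for $R_K^\circ$.*

*Proof.* In (a), the whole cube is $x$-tieable for $x=\max\{1,2L_r/L\}$.

For (b), take a grid of spacing $\rho$, which has at least $\rho^{-d}$ points, and any two actions. Sort the values $g\in[-1,1]$ into bins of length $L\rho^\alpha$. The grid points in one bin form a $1$-tieable set, so $N_1(\rho)\ge c\rho^{\alpha-d}$. Take $\rho=K^{-1/(d+\alpha)}$.

If $\rho_0\le1/5$, some cube of side $1/15$ is at distance at least $\rho_0$ from $s^\pm$. Use this cube in Theorem 3. ∎

Part (a) answers the question of [1] in a strong form. Under the stated conditions and with $H$ large enough, *every* Lipschitz reward on $[0,1]$ forces regret of order $K^{2/3}$ on every algorithm. Part (b) is a discrete analogue of the restriction theorem of [14], [15].

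### B. The sine reward

Rescaled to $[0,1]$, the one-dimensional reward in the experiments of [1] is $r(s,1)=(1+\sin5\pi s)/2$ and $r(s,2)=(1-\sin5\pi s)/2$. Its Lipschitz constant is $5\pi/2$.

**Corollary 3.** *Let $\alpha=1$ and $L\ge5\pi/2$. For this reward, $R_K$ and $R_K^\circ$ are $\tilde\Theta(K^{1/2})$ if $H=2$ and $L<5\sqrt3\,\pi$. They are $\tilde\Theta(K^{2/3})$ if $H\ge3$ or $L>5\sqrt3\,\pi$.*

*Proof.* Assumption 2 holds with $s^+=0.1$ and $s^-=0.4$, so $\Omega=(H-1)/2$. The interval $[0.8,1]$ is at distance more than $\rho_0$ from both points. Here $g(s)=\sin5\pi s$, and (3) says that $|g|\le x$. Put $\lambda=1+(L/5\pi)^2$.

If $\lambda y^2<1$, the set $\{|g|\le y\}$ consists of six intervals, on which $|g'|\ge5\pi\sqrt{1-y^2}>Ly$. Hence $N_y\le6$. The point $0.8$ alone is $x$-tieable for every $x$.

If $\lambda x^2>1$, some subinterval of $[0.8,1]$ has $|g|\le x$ and $|g'|\le Lx$, and so is $x$-tieable.

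The two cases of the corollary are $\lambda\Omega^2<1$ and $\lambda\Omega^2>1$. ∎

### C. Brownian rewards

Let $B$ be a fractional Brownian motion on $[0,1]$ with Hurst index $\beta\in(0,1)$. With $A=2$ and $\kappa=1/(2\max|B|)$, put
$$r(s,1)=\tfrac12+\kappa B(s_1),\qquad r(s,2)=\tfrac12-\kappa B(s_1),$$
where $s_1$ is the first coordinate of $s$. The path is fixed and known to the learner.

**Corollary 4.** *Almost surely, for all $L>0$ and $H\ge2$,*
$$R_K(r)=\begin{cases}K^{\gamma(d-\beta)+o(1)}&\text{if }\beta<\alpha,\\ K^{\gamma(d)+o(1)}&\text{if }\beta>\alpha.\end{cases}$$
*The same holds for $R_K^\circ$ when $L$ is large enough, depending on the path.*

*Proof.* We use three almost sure properties of $B$.

1. $B$ is Hölder of every order below $\beta$.
2. For every $t>0$, its zero set in $[0,t]$ has Hausdorff dimension $1-\beta$ (see [17, Ch. 18], together with self-similarity).
3. [16, Proposition 6.1] For all large $m$ the following holds for all $i\le m$, all dyadic intervals $I$ of length $2^{-i}$ and all integers $q$. At most $m^22^{(1-\beta)(m-i)}$ dyadic subintervals of $I$ of length $2^{-m}$ contain a point where $B\in[q2^{-\beta m},(q+1)2^{-\beta m})$.

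If $\beta>\alpha$, property 1 and $B(0)=0$ show that for every $x$ a thin enough slab $\{s_1\le t\}$ is $x$-tieable. This settles that case.

Now let $\beta<\alpha$. The set $\{s:s_1\le t,\ B(s_1)=0\}$ is $x$-tieable for every $x$. Lower box dimension is at least Hausdorff dimension, so property 2 gives $N_x(\rho)\ge\rho^{-(d-\beta)+o(1)}$.

For the reverse bound we follow the iteration in [16, Theorem 4.3], keeping it uniform in the set. Let $E$ be $y$-tieable. Then $s\mapsto B(s_1)$ is $\alpha$-Hölder on $E$ with constant $\Lambda=Ly/(2\kappa)$. We may drop the face $s_1=1$, which holds only $O(\rho^{1-d})$ separated points.

Let $c_m$ be the number of dyadic cubes of side $2^{-m}$ that meet $E$, and put $i=\lceil m\beta/\alpha\rceil$. On the part of $E$ in one cube of side $2^{-i}$, the values of $B$ lie in an interval of length $\Lambda2^{-\beta m}$. For large $m$, property 3 gives
$$c_m\le(\Lambda+2)\,m^2\,2^{(d-\beta)(m-i)}\,c_i .$$
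Since $\beta/\alpha<1$, the index becomes bounded after $O(\log m)$ iterations. Hence $c_m\le2^{(d-\beta)m+O(\log^2m)}$, uniformly in $E$. So $N_y(\rho)\le\rho^{-(d-\beta)+o(1)}$, and Corollary 1 applies.

For $R_K^\circ$, let $s^+$ maximize $|B(s_1)|$, and let $s^-$ have a positive zero of $B$ as its first coordinate. For small $t$ and large $L$, Assumption 2 holds and the slab $\{s_1\le t\}$ is at distance at least $\rho_0$ from both points. ∎

**Remark 2.** For $d=\alpha=1$ and ordinary Brownian motion the regret is $K^{3/5+o(1)}$. As $\beta$ ranges over $(0,\alpha)$, the exponent takes every value strictly between $d/(d+\alpha)$ and $\gamma(d)$. So the exponent in Corollary 2(b) cannot be raised. The easiest of these rewards are the ones only slightly rougher than the transitions.

### D. An exponent that depends on the horizon

Let $\mathcal T(s)=\sum_{i\ge0}2^{-i}\operatorname{dist}(2^is,\mathbb Z)$ be the Takagi function. It has minimum $\mathcal T(0)=0$ and maximum $\mathcal T(1/3)=2/3$ [19]. With $A=2$, put $r(s,1)=\mathcal T(s)$ and $r(s,2)=0$.

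**Corollary 5.** *Let $d=\alpha=1$, $L\ge6$ and $H\ge3$. There are absolute constants $c_1,c_2>0$ such that, for all large $K$,*
$$K^{2/3-c_2/(LH)^2}\le R_K^\circ(r)\le R_K(r)\le K^{2/3-c_1/(LH)^2}.$$

*Proof.* Assumption 2 holds with $s^+=1/3$ and $s^-=0$, so $\Omega=2(H-1)/3$. Take $x=3\Omega/4\ge1$ and $y=2\Omega$. Both $Lx$ and $Ly$ are at least $6$ and of order $LH$.

On a dyadic interval of length $2^{-i}$, the first $i$ terms of $\mathcal T$ sum to a linear function. Call its slope the *slope of the interval*. The remaining terms sum to a value in $[0,2^{-i}]$, and vanish at the endpoints. Passing to the left or right child changes the slope by $+1$ or $-1$.

*Upper bound.* Let $\mathcal T$ be $\Lambda$-Lipschitz on $E$, with $\Lambda=Ly$. Call an interval *steep* if its slope is at least $\Lambda+4$ in absolute value. For $s,s'\in E$ in a steep interval of length $2^{-i}$,
$$(\Lambda+4)|s-s'|-2^{-i}\le\Lambda|s-s'| .$$
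So $|s-s'|\le2^{-i}/4$, and $E$ meets at most two of the four half-open quarters of the interval.

Consider the descendants of any dyadic interval $q$ generations down. Each slope is taken by a fraction at most $q^{-1/2}$ of them. Their slopes have the same parity, so at most $\Lambda+5$ of the possible slopes are not steep. With $q=\lceil4(\Lambda+5)^2\rceil$, at least half of the descendants are steep. Thus $E$ meets at most $3/4$ of the descendants $q+2$ generations down. Iterating gives
$$N_y(\rho)\le C\rho^{-1+\log_2(4/3)/(q+2)} .$$

*Lower bound.* We use the slow points of Abbott, Anderson and Pitt [18]. Let $k=\lfloor Lx\rfloor-2$. Consider the dyadic intervals of length $2^{-m}$ in $[3/4,1]$ whose ancestors, themselves included, all have slope in $[-k,k]$. Let $E_m$ be the set of their left endpoints.

Take two points of $E_m$, and let $t$ be the midpoint of their last common ancestor. For either point $s$, consider its smallest ancestor of length $2^{-i}\ge2^{-m}$ having $t$ as an endpoint. Either $s=t$ or $|s-t|\ge2^{-i-1}$. In both cases $|\mathcal T(s)-\mathcal T(t)|\le(k+2)|s-t|$. Since $t$ lies between the two points, $E_m$ is $x$-tieable. It is also at distance more than $\rho_0$ from $s^\pm$.

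The size of $E_m$ is the number of walks of length $m-2$, with steps $\pm1$, that start at $-2$ and stay in $[-k,k]$. The function $z\mapsto\cos\frac{\pi z}{2k+2}$ is a positive eigenfunction of this path graph and is at most $1$. Hence $|E_m|\ge\frac12\big(2\cos\frac{\pi}{2k+2}\big)^{m-2}$, and
$$N_x(\rho)\ge c\,\rho^{-1-\log_2\cos(\pi/(2k+2))} .$$

Both bounds have the form $\rho^{-D}$ with $1-D$ of order $(LH)^{-2}$. Also $2/3-\gamma(D)=(1-D)/(3D+6)$. Theorems 1 and 3 give the claim, after adjusting $c_1$ and $c_2$ to absorb constants and logarithms. ∎

## VIII. Conclusion

We have related the minimax regret of each known reward to the size of the sets on which its differences between actions are Hölder. One tractable algorithm attains the upper bound for every reward. The exponent need not be determined by the dimension and the smoothness of the transitions. It varies with the reward and, for a fixed reward, can vary with the horizon.

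Three points remain open. When $D$ jumps at $\Omega$, as for the sine reward with $H=2$ and $L=5\sqrt3\,\pi$, our bounds do not meet. For a single kernel, our lower bound needs Assumption 2 and ignores tieable sets near $s^\pm$. Finally, we have not optimized the factors of $H$ and $A$ in front of the rate.
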